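# Edgeworth Expansions in the Hilbert Space Central Limit Theorem for Geometrically Ergodic Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorem for Hilbert space valued functions of a geometrically ergodic Markov chain is refined to an asymptotic expansion, of any order, for the probabilities of balls. The moment condition is sharp at every positive order. The expansion with remainder $o(1/n)$ needs no smoothness. It holds under an arithmetic condition that is also necessary when the chain has an atom.

*Keywords:* Markov chains, Hilbert space, Edgeworth expansion, Cramér–von Mises statistic

## 1. Introduction

Suppose that $(X_k)_{k\ge1}$ is a geometrically ergodic Markov chain, and that $T$ is a Hilbert space valued function with stationary mean zero. Building on Merlevède *et al.* [11], Stachurski [15] showed that $Z_n:=n^{-1/2}\sum_{k\le n}T(X_k)$ has a Gaussian limit when $\|T\|^2$ grows no faster than $V^\gamma$ for some $\gamma<1$. Here $V$ is the function in the ergodicity bound (3) below.

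We show that for $\gamma<2/(s+2)$, under nondegeneracy conditions, this limit is the first term of an expansion of $\mathbb P\{\|Z_n-a\|^2\le r\}$ with remainder $o(n^{-s/2})$.

For dependent variables in Hilbert space, the closest results known to us are error bounds of order $n^{-1/2}$ at best (Tikhomirov [16], Jirak [10]). Expansions under dependence are available in finite dimensions under Cramér type conditions (Götze and Hipp [8]). For independent variables in Hilbert space, expansions are known under smoothness assumptions (Götze [7], Bentkus *et al.* [4]). Without smoothness, Bentkus and Götze [2] and Götze and Zaitsev [9] obtained the remainder $O(1/n)$.

Our case $s=2$ identifies the $1/n$ term without smoothness. It is an analogue for balls of Esseen's nonlattice theorem [6], and appears to be new even for independent variables.

The proof combines Lindeberg's method with a formal version of Nagaev's eigenvalue expansion [12]. At high frequencies we use the symmetrization inequality of [7] and the lattice method of [9]. The device that turns $O$ into $o$, splitting off a small power of a supremum, comes from work on irrational quadratic forms [3, 5].

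## 2. Set Up

Throughout, $\mathcal H$ is a real separable Hilbert space. The constants $K<\infty$, $c>0$ and $\rho\in(0,1)$ may change from line to line but do not depend on $n$. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$.

Let $\mathcal S_i$ be the symmetric part of the completed $i$-th projective tensor power of $\mathcal H$, with $\mathcal S_0=\mathbb R$. The symmetrized tensor product is commutative and satisfies $\|AB\|\le\|A\|\|B\|$. Fix an integer $s\ge0$. A *series* is a sum $A=\sum_{i=0}^{s+2}A^{(i)}$ with $A^{(i)}\in\mathcal S_i$. Products, exponentials and logarithms of series are formed by discarding degrees above $s+2$. For smooth $f\colon\mathcal H\to\mathbb C$ we write
$$A(\varepsilon\partial)f:=\sum_i\varepsilon^iD^if[A^{(i)}],\qquad \|f\|_m:=\max_{i\le m}\sup_w\|D^if(w)\|.$$

Two published inequalities will be needed. The first is Esseen's [14, chapter V]. Let $F$ be a distribution function and $\tilde F$ a differentiable function of bounded variation with the same limits at $\pm\infty$. If $\varphi$ and $\tilde\varphi$ are their Fourier–Stieltjes transforms, then for all $t_0>0$, with $K$ absolute,
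$$\sup|F-\tilde F|\le K\int_{-t_0}^{t_0}|\varphi(t)-\tilde\varphi(t)|\frac{dt}{|t|}+\frac{K}{t_0}\sup|\tilde F'|.\tag{1}$$

For the second, let $SL_2(\mathbb R)$ act on $\mathbb R^d\times\mathbb R^d$ by block matrices, and let $\mathsf R_\theta$ be rotation through $\theta$. For a lattice $\Delta\subset\mathbb R^{2d}$, let $\alpha(\Delta)$ be the largest reciprocal covolume of a nonzero sublattice of any rank. The lemma of Götze and Margulis ([9, Lemma 8.2]; see also [5]) states that if $\beta d>2$, then
$$\int_0^{2\pi}\alpha(\mathsf g\mathsf R_\theta\Delta)^\beta\,d\theta\le K_{\beta,d}\,\alpha(\Delta)^\beta\|\mathsf g\|^{\beta d-2}\qquad(\mathsf g\in SL_2(\mathbb R)).\tag{2}$$

We also use three standard facts from the geometry of numbers. First, $\alpha(\mathsf g\Delta)\le\|\mathsf g\|^d\alpha(\Delta)$. Second, $\sum_{z\in\Delta}e^{-c|z|^2}\le K(1+\alpha(\Delta))$. Third, $\alpha(\Delta)\le K$ if all nonzero vectors of $\Delta$ have length at least $c$.

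## 3. Main Result

Let $P$ be a stochastic kernel on a measurable space $(\mathbb X,\mathscr X)$ with stationary distribution $\pi$. As in [15], we suppose that for some measurable $V\colon\mathbb X\to[0,\infty)$ and constants $R<\infty$ and $\rho_0\in(0,1)$,
$$\pi(V)<\infty,\qquad\sup_{B\in\mathscr X}|P^k(x,B)-\pi(B)|\le R\rho_0^kV(x)\quad(x\in\mathbb X,\ k\ge1).\tag{3}$$
We may take $R,V\ge1$, so that the bound also holds for $k=0$. Let $T_0\colon\mathbb X\to\mathcal H$ be measurable.

**Assumption 3.1.** For some nonnegative $m_0$, $m_1$ and $\gamma<2/(s+2)$, we have $\|T_0\|^2\le m_0+m_1V^\gamma$.

For $s=0$ this is the assumption of [15]. Put $T:=T_0-\pi(T_0)$, $S_n:=\sum_{k=1}^nT(X_k)$ and $Z_n:=n^{-1/2}S_n$. Call the law $\psi$ of $X_1$ *admissible* if $\psi(V)<\infty$ and $\sup_k\mathbb E\|T(X_k)\|^p<\infty$ for some $p>s+2$.

**Lemma 3.1.** *Under assumption 3.1, $\pi$ is admissible, and so is $\delta_x$ for $\pi$-almost every $x$. Moreover, $\delta_x$ is admissible whenever $T_0$ is bounded or $\sup_kP^kV(x)<\infty$.*

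*Proof.* Choose $p'>p>s+2$ with $\gamma p'\le2$. Then $\|T\|^{p'}\le K(1+V)$, which gives every claim except the almost everywhere one. For that, apply lemma 4.1 below to the stationary chain and $g=\|T\|^p$. It shows that $\sum_k\pi|P^kg-\pi(g)|<\infty$. □

Let $C$ be the asymptotic covariance operator, defined in terms of a stationary chain $(X_k)_{k\ge0}$ by
$$\langle h,Ch\rangle=\sum_{k\in\mathbb Z}\mathbb E\langle h,T(X_0)\rangle\langle h,T(X_{|k|})\rangle,$$
and let $G\sim N(0,C)$.

The degree $i$ part of $\log\mathbb Ee^{S_n}$ is the $i$-th cumulant of $S_n$ divided by $i!$. By lemma 4.2 it equals $n\lambda_i+b_i+O(\rho^n)$ for certain $\lambda_i,b_i\in\mathcal S_i$. Define differential operators $Q_j$ by the formal identity
$$\sum_{j=0}^s\varepsilon^jQ_j=\exp\Big\{\sum_{i=1}^s\varepsilon^i\big(\lambda_{i+2}(\partial)+b_i(\partial)\big)\Big\}\quad\text{modulo }\varepsilon^{s+1}.$$
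For $a\in\mathcal H$ put $f_t(w):=e^{it\|w-a\|^2}$. Let $F_j^a$ be the function of bounded variation, vanishing at $-\infty$, whose Fourier–Stieltjes transform is $t\mapsto\mathbb E\,Q_jf_t(G)$. Its existence is checked in lemma 4.8. Thus $F_0^a(r)=\mathbb P\{\|G-a\|^2\le r\}$, and by parity $F_j^0=0$ for odd $j$.

It remains to describe the arithmetic of $T$. For the stationary chain and $\ell\ge1$, let $\xi$ and $\xi'$ be conditionally independent draws from the law of $S_\ell$ given $(X_0,X_\ell)$. Let $\nu_\ell$ be the law of $(\xi-\xi')/2$, and let $\hat\nu_\ell(y):=\int\cos\langle v,y\rangle\,\nu_\ell(dv)$. With $\sup\emptyset=0$, put
$$h_\ell:=\sup\{h>0:\langle u,v\rangle\in h\mathbb Z\text{ for all }u,v\in\operatorname{supp}\nu_\ell\}.$$
We call $T$ *nonarithmetic* if $\inf_\ell h_\ell=0$. It is enough that, for some $\ell$, two of these inner products have an irrational ratio, or that the support of $\nu_\ell$ is uncountable.

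At higher orders we use a weak Cramér condition, in the spirit of Angst and Poly [1], on tuples $(v_1,\dots,v_d)\in\mathcal H^d$:
$$\liminf_{\theta\in\mathbb R^d,\ |\theta|\to\infty}|\theta|^\kappa\big[1-\hat\nu_\ell(\theta_1v_1+\dots+\theta_dv_d)\big]>0.\tag{4}$$

**Theorem 3.1.** *Let assumption 3.1 hold and let $\psi$ be admissible. Suppose that $C$ has infinite rank, or that $5\le\dim\mathcal H<\infty$ and $C$ is invertible. Then*
$$\mathbb P\{\|Z_n-a\|^2\le r\}=\sum_{j=0}^sn^{-j/2}F_j^a(r)+o(n^{-s/2}),\tag{5}$$
*uniformly in $r\in\mathbb R$ and in $a$ in bounded sets, in each of the following cases:*

*(i) $s\le1$;*

*(ii) $s=2$ and $T$ is nonarithmetic;*

*(iii) $s\ge3$, $C$ has infinite rank and, for $d=2s+1$, some $\ell$ and some $\kappa\in[0,2/s)$, condition (4) holds on a set of positive $\nu_\ell^{\otimes d}$ measure.*

Five is the least dimension in which even an $O(1/n)$ bound holds in general [9]. We do not claim that (4) is necessary. The arithmetic condition and the bound on $\gamma$ are sharp in the following sense.

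**Proposition 3.1.** *(a) Suppose that $P(x,\cdot)=\psi$ for all $x$ in a set of positive $\pi$ measure. Under the general hypotheses of theorem 3.1 with $s=2$, the uniform expansion (5) holds if and only if $T$ is nonarithmetic.*

*(b) For each $s\ge1$ there is a stationary chain that meets the hypotheses of theorem 3.1, except that the moment exponents are $\gamma=2/(s+2)$ and $p=s+2$, and for which no constants $c_j$ satisfy*
$$\mathbb P\{\|Z_n\|\le1\}=\mathbb P\{\|G\|\le1\}+\sum_{j=1}^sc_jn^{-j/2}+O(n^{-s/2}).$$

A set as in (a), called an atom, exists for independent variables and for every countable state space.

### 3.1. Example

We return to the empirical distribution function studied in [15]. Let $\mathbb X=\mathbb R$, and let $\pi$ have a continuous distribution function $F$. Take $\mathcal H=L_2[0,1]$ and $T_0(x)=\mathbb 1_{[F(x),1]}$. Then $\|Z_n\|^2$ is the Cramér–von Mises statistic $n\int(F_n-F)^2dF$, where $F_n$ is the empirical distribution function. We claim that, for every geometrically ergodic $P$ and every starting point,
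$$\mathbb P\Big\{n\int(F_n-F)^2dF\le r\Big\}=F_0^0(r)+\frac{F_2^0(r)}n+o\Big(\frac1n\Big).$$
Since $T_0$ is bounded, only the rank and the arithmetic need checking.

By lemma 4.1, the asymptotic variance $\sigma^2(g)$ is a continuous quadratic form on $L_3(\pi)$. The functions $\langle h,T_0\rangle+\text{constant}$ are dense in that space, so $C$ has infinite rank if $\sigma^2$ does. Let $X_1,X_1'$ be conditionally independent successors of $X_0\sim\pi$. For bounded $g$, the martingale decomposition gives
$$\sigma^2(g-Pg)=\tfrac12\mathbb E[g(X_1)-g(X_1')]^2.$$
If $X_1=X_1'$ almost surely, then $P^k(x,\cdot)$ is a point mass for $\pi$-almost every $x$, contradicting (3). Hence $\mathbb P\{X_1\le y<X_1'\}>0$ for some $y$. For $g$ vanishing on $(y,\infty)$, the displayed form dominates $\frac12\mathbb E[g(X_1)^2;X_1\le y<X_1']$. This has infinite rank because $\pi$ is atomless.

By lemma 4.4, some $\nu_\ell$ differs from $\delta_0$. A draw from $\nu_\ell$ is a step function whose jumps lie among finitely many uniformly distributed points. So $\nu_\ell$ has no atom other than $0$, and its support is uncountable. This proves the claim.

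Now suppose also that $P(x,dy)\ge q(x,y)\pi(dy)$, where $q\ge0$ is measurable and $\int q(x,y)\pi(dy)>0$ for all $x$. Then the expansion continues through *all* powers of $1/n$.

To see this, note that $\nu_2$ dominates the image of a nonzero, symmetric, absolutely continuous measure $\mu$ on $[0,1]^2$ under $(x,x')\mapsto\frac12(\mathbb 1_{[x,1]}-\mathbb 1_{[x',1]})$. For $\mu^{\otimes d}$-almost every tuple $(v_i)$, the $2d$ jump points are distinct and cut $[0,1]$ into cells of positive marginal mass. The step function $y=\sum\theta_iv_i$ has modulus at least $\max|\theta_i|/4$ on some cell. The phase $\frac12\int_x^{x'}y$ is affine on each of the finitely many products of two cells. The Riemann–Lebesgue lemma therefore gives (4) with $\kappa=0$, for every $d$.

## 4. Proof of theorem 3.1

We first expand $\mathbb Ef(Z_n)$ for smooth $f$. For $g$ mapping $\mathbb X$ into a separable Banach space, put $|g|_r:=\sup_k(\mathbb E\|g(X_k)\|^r)^{1/r}$. Then $|Pg|_r\le|g|_r$, and convergence in total variation gives $\pi(\|g\|^r)\le|g|_r^r$. If two probabilities satisfy $\sup_B|\mu(B)-\mu'(B)|\le\epsilon$, Hölder's inequality with respect to $|\mu-\mu'|$ gives
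$$\|\mu(g)-\mu'(g)\|\le2\epsilon^{1-1/r}\big[(\mu+\mu')(\|g\|^r)\big]^{1/r}.\tag{6}$$

**Lemma 4.1.** *If $\psi(V)<\infty$ and $1\le r<r'<\infty$, then $|P^mg-\pi(g)|_r\le K\rho^m|g|_{r'}$.*

*Proof.* Put $\epsilon_m:=P^{\lceil m/2\rceil}\min\{1,R\rho_0^{\lfloor m/2\rfloor}V\}$. By (3), the distance from $P^m(x,\cdot)$ to $\pi$ is at most $\epsilon_m(x)\le1$. A second use of (3) gives
$$\mathbb E\,\epsilon_m(X_k)\le R\rho_0^{\lfloor m/2\rfloor}\big(\pi(V)+\psi(V)\big)\quad\text{for all }k.$$
Apply (6) with exponent $r'$, and then Hölder's inequality. □

From now on $\psi$ is admissible with exponent $p>s+2$.

**Lemma 4.2.** *There is a series $\Lambda$ with $\Lambda^{(0)}=1$ such that the functions defined by*
$$H_0=1,\qquad\Lambda H_{j+1}=P(e^TH_j)\tag{7}$$
*have the following property: for $1\le i\le s+2$ and $1\le r<p/i$, the sequence $H_j^{(i)}$ is bounded and converges geometrically in $|\cdot|_r$. Moreover, $\log\mathbb Ee^{S_n}=n\lambda+b+O(\rho^n)$, where $\lambda=\log\Lambda$, $\lambda_1=0$ and $\lambda_2=C/2$.*

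*Proof.* We use induction on $i$, starting from $H_j^{(0)}=1$. In degree $i$, (7) reads $H_{j+1}^{(i)}=PH_j^{(i)}+\Gamma_j-\Lambda^{(i)}$, where
$$\Gamma_j:=\sum_{l=1}^i\frac{P(T^lH_j^{(i-l)})}{l!}-\sum_{l=1}^{i-1}\Lambda^{(l)}H_{j+1}^{(i-l)}.$$
By the induction hypothesis and Hölder's inequality, $\Gamma_j$ converges geometrically to some $\Gamma$ in $|\cdot|_r$ for each $r<p/i$. Set $\Lambda^{(i)}:=\pi(\Gamma)$. Then
$$H_j^{(i)}=\sum_{m<j}(P^m-\pi)\Gamma_{j-1-m}+\sum_{m<j}\pi(\Gamma_m-\Gamma),$$
which converges geometrically by lemma 4.1.

By the Markov property, $\mathbb Ee^{S_n}=\Lambda^nB_n$, where $B_n:=\Lambda^{-1}\mathbb E[e^{T(X_1)}H_{n-1}(X_1)]$. This converges geometrically to a series $B$, and we put $b:=\log B$. Finally, $\Lambda$ does not depend on $\psi$, so $\lambda_1$ and $\lambda_2$ can be read off from the stationary mean and covariance of $S_n$. □

In particular, $C$ is of trace class and $\mathbb E\|Z_n\|^2\le K$. Write $\mathsf E_n(f):=\sum_{j\le s}n^{-j/2}\mathbb E\,Q_jf(G)$, and fix $\delta\in(0,1)$ with $s+2+\delta<p$.

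**Lemma 4.3.** *There is an $m$, depending only on $s$, such that for all smooth $f$,*
$$|\mathbb Ef(Z_n)-\mathsf E_n(f)|\le K\|f\|_m\,n^{-(s+\delta)/2}.$$

*Proof.* Let $\|f\|_m=1$, where $m$ exceeds the order of every derivative used below. Put $\varepsilon:=n^{-1/2}$, $\mathsf K:=\sum_{i=3}^{s+2}\varepsilon^i\lambda_i(\partial)$ and $e_s(x):=\sum_{j\le s}x^j/j!$. For $0\le k\le n$ define
$$g_k(w):=\mathbb Ef\big(w+\sqrt{1-k/n}\,G\big),\qquad u_k:=e_s\big((n-k)\mathsf K\big)g_k.$$
Since $(n-k)\mathsf K$ has coefficients of size $O(\varepsilon)$, the derivatives of $u_k$ are uniformly bounded.

Taylor's formula and the identity $\mathbb Ee^G=e^{\lambda_2}$ give $g_{k-1}=e^{\lambda_2}(\varepsilon\partial)g_k+O(\varepsilon^{s+3})$. Each monomial of $e_s(x+y)-e_s(x)e_s(y)$ contains $y$ and has degree above $s$. With $x=(n-k)\mathsf K$ and $y=\mathsf K$, it is therefore $O(\varepsilon^{s+3})$. Hence
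$$u_{k-1}=\Lambda(\varepsilon\partial)u_k+O(\varepsilon^{s+3})\tag{8}$$
in the norm $\|\cdot\|_{s+2}$, uniformly in $k$.

Let $U_k(x,w):=[H_{n-k}(x)](\varepsilon\partial)u_k(w)$, so that $U_n(x,w)=f(w)$. In $U_k(x,w+\varepsilon T(x))$, expand $D^iu_k$ about $w$ to order $s+2-i$. The result is $[e^{T(x)}H_{n-k}(x)](\varepsilon\partial)u_k(w)$, with an error of at most
$$K\varepsilon^{s+2+\delta}\sum_i\|T(x)\|^{s+2+\delta-i}\|H_{n-k}^{(i)}(x)\|.$$
At $x=X_k$ the sum has bounded expectation, by lemma 4.2 and Hölder's inequality. Now take $w=\varepsilon S_{k-1}$, condition on $X_1,\dots,X_{k-1}$, and use (7) and (8). For $2\le k\le n$ this gives
$$\mathbb EU_k(X_k,\varepsilon S_k)=\mathbb EU_{k-1}(X_{k-1},\varepsilon S_{k-1})+O(\varepsilon^{s+2+\delta}).$$
For $k=1$ the same calculation has main term $B_n(\varepsilon\partial)u_0(0)$. Summing over $k$,
$$\mathbb Ef(Z_n)=B(\varepsilon\partial)\,e_s(n\mathsf K)g_0(0)+O(\varepsilon^{s+\delta}).$$
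The main term equals $\mathsf E_n(f)+O(\varepsilon^{s+1})$. □

Next we bound $\varphi_n(t):=\mathbb Ef_t(Z_n)$ for large $t$. The first step is to see that conditioning on both endpoints, a device also used by Peligrad [13], removes little variance.

**Lemma 4.4.** *If $d$ is finite and $d\le\operatorname{rank}C$, then $\operatorname{supp}\nu_\ell$ contains $d$ linearly independent vectors for all large $\ell$.*

*Proof.* Consider the stationary chain and a unit vector $h$. Put $\zeta_k:=\mathbb E[\langle h,T(X_k)\rangle\mid X_0,X_\ell]$. By (3), the joint law of $X_k$ and $(X_0,X_\ell)$ is within $K\rho^{\min(k,\ell-k)}$ of the product of their laws. So (6), with $r=p/2$, gives
$$\mathbb E\zeta_k^2=\mathbb E\big[\zeta_k\langle h,T(X_k)\rangle\big]\le K\rho^{\min(k,\ell-k)}.$$
Thus $\sum_{k=1}^\ell\zeta_k$ is bounded in $L_2$, and uniformly in $h$,
$$2\int\langle h,v\rangle^2\nu_\ell(dv)=\mathbb E\operatorname{Var}\big(\langle h,S_\ell\rangle\mid X_0,X_\ell\big)=\ell\langle h,Ch\rangle+O(1).$$
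For large $\ell$ this form is positive definite on the span of the first $d$ eigenvectors of $C$. □

Cut a stretch of the chain into consecutive blocks of $\ell$ transitions, with sums $\xi_k$. Given the $\sigma$-algebra $\mathscr Y$ generated by the states not strictly inside a block, the $\xi_k$ are independent, with laws determined by the block endpoints. Take conditionally independent copies $\xi_k'$ and independent fair signs $\sigma_k$, and put $v_k:=\sigma_k(\xi_k-\xi_k')/2$. Then
$$\xi_k=\tfrac12(\xi_k+\xi_k')+\sigma_kv_k.\tag{9}$$
Because $\xi_k$ and $\xi_k'$ are exchangeable, the signs are independent of $\mathscr Y$ and the pairs $(\xi_k+\xi_k',v_k)$ taken together.

For the stationary chain, $(v_k)_{k\ge1}$ is stationary with marginal $\nu_\ell$, and is geometrically $\beta$-mixing by (3). For this sequence put $N:=\lfloor n/(5\ell)\rfloor$ and
$$\Phi_{n,\ell}(\tau):=\sup_{w\in\mathcal H}\Big|\mathbb E_\sigma\exp\Big(i\tau\Big\|w+\sum_{k\le N}\sigma_kv_k\Big\|^2\Big)\Big|,$$
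where $\mathbb E_\sigma$ averages over signs only.

Apply (9) to our chain on two disjoint stretches of $(n/2,n]$, with block lengths $\ell$ and $\ell'$. The law of $X_{\lfloor n/2\rfloor}$ is within $K\rho^n$ of $\pi$, and the density of its absolutely continuous part does not affect conditional laws given $\mathscr Y$. Hence the vectors $v_k$ have their stationary joint law up to an error $K\rho^n$ in total variation. Averaging over the signs first, we obtain, for a suitable coupling and all $a$ and $\tau$,
$$|\varphi_n(n\tau)|\le\mathbb E\min\{\Phi_{n,\ell}(\tau),\Phi_{n,\ell'}(\tau)\}+K\rho^n.\tag{10}$$

Let $I$ and $I'$ be disjoint subsets of $\{1,\dots,N\}$, and put $W:=\sum_{k\in I'}(\sigma_k-\sigma_k')v_k$, where the $\sigma_k'$ are new independent signs. The symmetrization inequality of [7] takes the form
$$\Phi_{n,\ell}(\tau)^2\le\mathbb E_\sigma\prod_{k\in I}|\cos(2\tau\langle v_k,W\rangle)|.\tag{11}$$
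To verify it, fix the remaining signs, apply the Cauchy–Schwarz inequality in the signs indexed by $I$, and expand the square. Those signs then appear only in the phase $2\tau\langle\sum_{I}\sigma_kv_k,W\rangle$.

The next lemma adapts the argument of [9, sections 6–8].

**Lemma 4.5.** *Let $d\ge5$ and $\ell$ be as in lemma 4.4. Outside an event of negligible probability,*
$$\Phi_{n,\ell}(\tau)\le K\Big(\tau+\frac1{n\tau}\Big)^{d/2}\qquad(0<\tau\le1),\tag{12}$$
$$\int_{n^{-1/2}}^L\Phi_{n,\ell}(\tau)^{9/10}\frac{d\tau}\tau\le\frac{K_L}n\qquad(L\ge1).\tag{13}$$

*Proof.* Surround $d$ independent points of $\operatorname{supp}\nu_\ell$ by disjoint balls $O_1,\dots,O_d$. Take the balls so small that the matrices $M=(\langle u_i',u_j\rangle)_{ij}$ and their inverses are uniformly bounded for $u,u'\in O_1\times\dots\times O_d$.

Outside an event of negligible probability, each ball contains at least $2J$ of $v_1,\dots,v_N$, where $J\asymp n$ is even. Indeed, split the indices into progressions of step $\lceil\sqrt n\rceil$. Each is negligibly far from an independent sample, to which Hoeffding's inequality applies.

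Let each of $I$ and $I'$ consist of $J$ tuples in $O_1\times\dots\times O_d$. By Hölder's inequality, the right side of (11) is at most the geometric mean, over the tuples $u$ of $I$, of
$$\mathbb E_\sigma\prod_{j=1}^d\cos^J(2\tau\langle u_j,W\rangle)=\mathbb E_\omega\prod_{k\in I'}\cos^2\Big(2\tau\Big\langle v_k,\sum_j\omega_ju_j\Big\rangle\Big).$$
Here $\omega_1,\dots,\omega_d$ are independent sums of $J$ fair signs. By Hölder's inequality again, $\Phi_{n,\ell}^2$ is at most a geometric mean of $J^2$ functions
$$\Psi_M(\tau):=\mathbb E_\omega\prod_{i=1}^d\cos^{2J}(2\tau(M\omega)_i).$$
With $\beta:=9/20$, it follows that $\Phi_{n,\ell}^{9/10}$ is at most the arithmetic mean of the $\Psi_M^\beta$. So it suffices to treat one $M$.

Put $r:=\sqrt n$, $y:=2\tau/\pi$, $\Delta:=\mathbb Z^d\times M\mathbb Z^d$ and
$$\mathsf D_r:=\begin{pmatrix}r&0\\0&1/r\end{pmatrix},\qquad\mathsf U_y:=\begin{pmatrix}1&-y\\0&1\end{pmatrix}.$$
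We have $\mathbb P\{\omega=z\}\le Kr^{-d}e^{-c|z|^2/r^2}$ and $\cos^{2J}x\le\sum_{j\in\mathbb Z}e^{-J(x-\pi j)^2}$. Since the covolume of $\Delta$ is bounded,
$$\Psi_M(\tau)\le Kr^{-d}\sum_{z\in\mathsf D_r\mathsf U_y\Delta}e^{-c|z|^2}\le Kr^{-d}\alpha(\mathsf D_r\mathsf U_y\Delta).\tag{14}$$

For $0<y\le1$, the lattice $\Delta_y:=\mathsf D_{1/y}\mathsf U_y\Delta$ consists of the vectors $(z'/y-Mz,\,yMz)$ with $z,z'\in\mathbb Z^d$. If $z'\ne0$, one component has length at least $1/2$. If $z'=0\ne z$, the first has length at least $c$. Hence $\alpha(\Delta_y)\le K$. Since $\mathsf D_r\mathsf U_y\Delta=\mathsf D_{ry}\Delta_y$, (14) gives $\Psi_M\le Kr^{-d}\max\{ry,1/(ry)\}^d$. This proves (12).

For $y=\tan\theta\in[0,2L]$, the matrix $\mathsf U_y\mathsf R_\theta^{-1}$ is lower triangular and bounded. It stays bounded on conjugation by $\mathsf D_x$ with $x\ge1/2$. As $\beta d>2$, (2) implies that for every lattice $\Delta'$,
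$$\int_0^{2L}\alpha(\mathsf D_x\mathsf U_y\Delta')^\beta dy\le K_L\,\alpha(\Delta')^\beta x^{\beta d-2}\qquad(x\ge1/2).\tag{15}$$
By (14) and (15), the range $1\le y\le L$ contributes at most $K_Lr^{-2}$ to $\int\Psi_M^\beta\,dy/y$. On $[1/j,1/(j-1)]$, where $2\le j\le2r$, use the identity
$$\mathsf D_r\mathsf U_y\Delta=\mathsf D_{r/j}\mathsf U_{j^2(y-1/j)}\Delta_{1/j}.$$
By (15), this interval contributes at most $Kr^{-\beta d}j^{-1}(r/j)^{\beta d-2}=Kr^{-2}j^{1-\beta d}$. Summing over $j$ proves (13). □

The arithmetic of $T$ enters through the following estimate.

**Lemma 4.6.** *For every $\ell$ and $0<c_0<L$, almost surely*
$$\limsup_{n\to\infty}\sup_{c_0\le\tau\le L}\Phi_{n,\ell}(\tau)^4\le2Lh_\ell.$$

*Proof.* By ergodicity, almost surely both $(v_{2k})$ and $(v_{2k+1})$ visit every open set meeting $\operatorname{supp}\nu_\ell$ infinitely often. Fix such a realization, with all $v_k$ in the support. Let $I$ be the odd and $I'$ the even indices up to $N$. Squaring (11) gives
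$$\Phi_{n,\ell}(\tau)^4\le\Theta_N(\tau):=\mathbb E_\sigma\prod_{k\in I}\cos^2(2\tau\langle v_k,W\rangle)=\mathbb E_\sigma e^{2i\tau\langle W^*,W\rangle},$$
where $W^*:=\sum_{k\in I}(\sigma_k-\sigma_k')v_k$. The last expression is symmetric in $I$ and $I'$. It therefore decreases when either set is enlarged, and $\Theta_N\downarrow\Theta$, say.

Fix $\tau>0$ with $\Theta(\tau)>0$. Given $u_1,\dots,u_m\in\operatorname{supp}\nu_\ell$, define
$$\phi(y):=(2\tau\langle u_i,y\rangle)_{i\le m}\in(\mathbb R/\pi\mathbb Z)^m.$$
Letting $I$ grow with $I'$ fixed shows that $\Theta(\tau)\le\mathbb P_\sigma\{\phi(W)=0\}$.

Let $\mathbb G$ be the closed group generated by $\phi(2u)$, $u\in\operatorname{supp}\nu_\ell$. The Fourier coefficient of $\phi(W)$ at a character $\chi$ is $\prod_{k\in I'}\frac12[1+\operatorname{Re}\chi(\phi(2v_k))]$. As $I'$ grows, this tends to zero unless $\chi$ is trivial on $\mathbb G$. So $\phi(W)$ converges in law to Haar measure on $\mathbb G$, and $|\mathbb G|\le1/\Theta(\tau)$.

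Choose the $u_i$ to maximize $q:=|\mathbb G|$. Appending any further point of the support leaves the order equal to $q$. Hence $4q\tau\langle u,v\rangle\in\pi\mathbb Z$ for all $u,v\in\operatorname{supp}\nu_\ell$, and $h_\ell\ge\pi/(4q\tau)$. It follows that $\Theta(\tau)\le1/q\le2\tau h_\ell$. Dini's theorem, applied to the continuous functions $(\Theta_N-2Lh_\ell)_+$ on $[c_0,L]$, finishes the proof. □

**Lemma 4.7.** *In case (iii) there is an $\eta>0$ such that $|\varphi_n(t)|\le Kn^{-s/2-1/5}$ for $n^{2/3}\le t\le n^{s/2+\eta}$ and all $a$.*

*Proof.* Call a tuple $u\in\mathcal H^d$ good if
$$1-\hat\nu_\ell\Big(\sum_i\theta_iu_i\Big)\ge c\min\{|\theta|^2,|\theta|^{-\kappa}\}\quad\text{for all }\theta\ne0.$$
By (4) and the inequality $1-\cos jx\le j^2(1-\cos x)$, good tuples have positive measure when $c$ is small.

Keep only the indices divisible by $\lceil\log^2n\rceil$. At negligible cost, the corresponding $v_k$ may be taken independent. Let $I$ contain $2J$ of them and let $I'$ consist of $J$ further $d$-tuples, where $J\asymp n/\log^2n$. Put $\tau:=t/n$ and $\Psi(y):=\frac12[1+\hat\nu_\ell(4\tau y)]$. Averaging (11) over $(v_k)_{k\in I}$ and using the Cauchy–Schwarz inequality bounds it by
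$$\mathbb E_\sigma\Psi(W)^J=\mathbb E_\Xi\prod_{k\in I'}\cos^2\langle\Xi,v_k\rangle,$$
where $\Xi$ is a random vector with characteristic functional $\Psi^J$.

Outside an event of negligible probability, $I'$ contains $J'\asymp J$ good tuples. Drop the other factors. By Hölder's inequality, what remains is at most the supremum over good $u$ of
$$\mathbb E_\Xi\prod_{i=1}^d\cos^{2J'}\langle\Xi,u_i\rangle=\mathbb E_\omega\Psi\Big(\sum_i\omega_iu_i\Big)^J,$$
where the $\omega_i$ are independent sums of $2J'$ fair signs.

We have $\mathbb P\{\omega=0\}\le KJ^{-d/2}$. If $\omega\ne0$, then $n^{-1/3}\le|4\tau\omega|\le Kn^{s/2+\eta}$. In that case the integrand is negligible, provided $\kappa(s/2+\eta)<1$. Thus $\mathbb E\Phi_{n,\ell}(\tau)\le KJ^{-d/4}$. Since $d=2s+1$, the claim follows from (10). □

We now treat low frequencies. Put $\tilde\varphi_n(t):=\mathsf E_n(f_t)$. All remaining bounds are uniform for $a$ in a bounded set.

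**Lemma 4.8.** *The functions $F_j^a$ exist and have bounded derivatives. We have $|\tilde\varphi_n(t)|\le K(1+|t|)^{-M}$ with $M=5/2$, and with any $M$ if $C$ has infinite rank. Moreover,*
$$\int_0^{n^{9/20}}|\varphi_n(t)-\tilde\varphi_n(t)|\frac{dt}t=o(n^{-s/2}).\tag{16}$$

*Proof.* The transform $\mathbb E\,Q_jf_t(G)$ is obtained by applying $Q_j$, at $w=-a$, to
$$\mathbb Ee^{it\|G+w\|^2}=\det(I-2itC)^{-1/2}\exp\big(it\langle(I-2itC)^{-1}w,w\rangle\big).$$
The exponential has modulus at most one. If $C$ has infinite rank, the determinant factor decays faster than any power of $|t|$. In the finite dimensional case it is $O(|t|^{-5/2})$, and $t(I-2itC)^{-1}$ is bounded. So each transform, and its derivative in $t$, has the stated decay. Its inverse Fourier transform is therefore bounded, continuous and integrable, and $F_j^a$ is the primitive of that function.

Let $\chi$ be a smooth $[0,1]$-valued function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_n(w):=\chi(n^{-2\eta}\|w\|^2)$, with $\eta>0$ small. Since $\|G\|$ has Gaussian tails, $\mathsf E_n((1-\chi_n)f_t)$ is negligible for $0\le t\le n$. Lemma 4.3, applied to $1-\chi_n$, then gives $\mathbb E(1-\chi_n)(Z_n)\le Kn^{-(s+\delta)/2}$. We may thus replace $f_t$ by $f:=f_t\chi_n$ in proving that
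$$|\varphi_n(t)-\tilde\varphi_n(t)|\le Kn^{-s/2-\delta/4}\qquad(0\le t\le n^{9/20}).\tag{17}$$

Suppose that $C$ has infinite rank. For $t\le n^\eta$ we have $\|f\|_m\le Kn^{2m\eta}$, and lemma 4.3 gives (17). For $n^\eta\le t\le n^{2/3}$, both $\tilde\varphi_n(t)$ and $\varphi_n(t)$ are negligible. For the latter, use (10) and (12), in which $d$ is now arbitrary.

Suppose instead that $\dim\mathcal H=d<\infty$. Let $g$ have Fourier transform $\hat f\chi_n$. Since $|\hat f|\le Kn^{d\eta}$, we have $\|g\|_m\le Kn^{(2d+m)\eta}$, and lemma 4.3 handles $g$. The transform of $f-g$ is supported in $|\theta|\ge n^\eta$, and we split this region in two.

For $|\theta|\ge c\sqrt n$, integration by parts gives $|\hat f(\theta)|\le K_jn^{d\eta}(n^{9/20+\eta}/|\theta|)^j$ for every $j$. For $|\theta|\le c\sqrt n$, (9) and the tuples selected in lemma 4.5 give, up to negligible terms,
$$|\mathbb Ee^{i\langle\theta,Z_n\rangle}|\le\mathbb E\prod_{k\le N}|\cos(n^{-1/2}\langle\theta,v_k\rangle)|\le e^{-c|\theta|^2}.$$
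The Fourier transform of $\mathsf E_n$ also has Gaussian decay. By Fourier inversion, $\mathbb E(f-g)(Z_n)$ and $\mathsf E_n(f-g)$ are negligible. This proves (17).

Finally, $|\varphi_n(t)-1|+|\tilde\varphi_n(t)-1|\le Kt$. Using this for $t\le n^{-s-1}$ and (17) elsewhere yields (16). □

To finish, apply (1) with $\tilde F=\sum_{j\le s}n^{-j/2}F_j^a$. By conjugate symmetry only $t>0$ need be considered.

In case (iii) take $t_0=n^{s/2+\eta}$, with $\eta$ from lemma 4.7. Beyond the range of (16), $\tilde\varphi_n$ is negligible. So is $\varphi_n$ up to $n^{2/3}$, and lemma 4.7 covers the rest. This gives (5).

In cases (i) and (ii) take $t_0=Ln$, and fix $\ell$ as in lemma 4.5 with $d=5$. With respect to $dt/t$, the integral of $|\tilde\varphi_n|$ over $t\ge n^{9/20}$ is $O(n^{-9/8})$. By (10) and (12), so is the integral of $|\varphi_n|$ over $[n^{9/20},n^{1/2}]$. The error in (5) is therefore at most
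$$o(n^{-s/2})+\frac K{Ln}+K\int_{n^{-1/2}}^L|\varphi_n(n\tau)|\frac{d\tau}\tau,\tag{18}$$
with $K$ independent of $L$. By (10) and (13) the integral is $O(1/n)$, which settles case (i).

In case (ii), fix $c_0\in(0,1)$ and $\ell'$. On the event of lemma 4.5, the minimum in (10) is at most $Kc_0^{1/4}\Phi_{n,\ell}^{9/10}$ on $[n^{-1/2},c_0]$, by (12). On $[c_0,L]$ it is at most $\Phi_{n,\ell}^{9/10}\Phi_{n,\ell'}^{1/10}$. Hence (13), lemma 4.6 and bounded convergence give
$$\limsup_{n\to\infty}\ n\sup_a\int_{n^{-1/2}}^L|\varphi_n(n\tau)|\frac{d\tau}\tau\le K_L\big[c_0^{1/4}+(2Lh_{\ell'})^{1/40}\big],$$
where $K_L$ depends on neither $c_0$ nor $\ell'$. As $T$ is nonarithmetic, the left side is zero. Letting $L\to\infty$ in (18) proves (5). □

## 5. Proof of proposition 3.1

(a) Only necessity remains. Let $A$ be the atom, and suppose that $\inf_\ell h_\ell>0$. Let $\mu_n$ be the law of $S_n$ given $X_n\in A$, when $X_1\sim\psi$.

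For the stationary chain conditioned on $\{X_0\in A,X_n\in A\}$, the sum $S_n$ has law $\mu_n$ and is independent of $(X_0,X_{n+1})$. So, with positive probability, the law of $S_n$ given $(X_0,X_{n+1})$ dominates a positive multiple of $\mu_n$. It follows that $(y-y')/2\in\operatorname{supp}\nu_{n+1}$ for all $y,y'\in\operatorname{supp}\mu_n$.

Since $\mathbb P\{X_n\in A\}\to\pi(A)>0$ and $\mathbb E\|S_n\|^2\le Kn$, the ball $\{\|y\|\le K\sqrt n\}$ has $\mu_n$ measure at least $1/2$ for large $K$ and $n$. Choose $y_n\in\operatorname{supp}\mu_n$ in this ball. With probability at least $\pi(A)/3$, the variable $\|S_n-y_n\|^2$ takes one of at most $Kn$ values. For the bounded centers $a_n=n^{-1/2}y_n$, the left side of (5) thus has a jump of size at least $c/n$. The functions $F_j^a$ are continuous, so (5) fails.

(b) Divide time into independent cycles, each having length $l$ with probability $2^{-l}$ and carrying an independent fair sign $\varsigma$. The state is $(l,i,\varsigma,z)$. Here $i$ is the time until the next cycle starts, and $z$ is a centered Gaussian vector in $\ell^2$ with injective covariance, drawn afresh at each step.

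Cycle starts occur as fair coin tosses. Coupling the coins gives (3) with $V=2^{i/2}$ and $\rho_0=2^{-1/2}$. This $V$ is integrable, because length $l$ has stationary probability $l2^{-l-1}$.

Put $p:=s+2$. For an increasing sequence $(l_j)$ to be chosen, let $A_j:=(2^{l_j-j}/l_j)^{1/p}$ and
$$T:=\Big(z,\ \varsigma\sum_jA_j\mathbb 1\{l=l_j\}\Big)\in\ell^2\oplus\mathbb R.$$
Then $\pi(\|T\|^p)<\infty$. After adding $\|T\|^p$ to $V$, we have $\|T\|^2\le V^{2/p}$.

Let $T^{(j)}$ be $T$ with the terms of index $j$ and above removed. It has moments of all orders, so it satisfies assumption 3.1 for a suitably enlarged $V$. For $T$ and each $T^{(j)}$, the Gaussian coordinate ensures infinite rank, nonarithmeticity and (4) with $\kappa=0$.

The last coordinate of $T$ has asymptotic variance $\vartheta=\sum_j\vartheta_j$, where $\vartheta_j:=2^{-l_j-1}l_j^2A_j^2$. Since $p>2$, we can arrange that $\vartheta_j\le2^{-j}$. Let $\zeta$ be an independent standard normal variable and put $\Upsilon(x):=\mathbb P\{\|z\|^2+x\zeta^2\le1\}$. The density of $\|z\|^2$ is bounded, continuous and positive on $(0,\infty)$. Hence $\Upsilon'\le-c_1<0$ on $[0,1]$.

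Choose weights $w_1,\dots,w_{s+1}$ with sum one and with $\sum_iw_ii^{-k/2}=0$ for $1\le k\le s$. Put
$$R_n(T):=\sum_{i=1}^{s+1}w_i\,\mathbb P\{\|Z_{in}\|\le1\}.$$
An expansion as in (b) would force $R_n(T)=\Upsilon(\vartheta)+O(n^{-s/2})$.

By theorem 3.1, $|R_n(T^{(j)})-\Upsilon(\sum_{i<j}\vartheta_i)|\le n^{-s/2}$ once $n$ exceeds a threshold depending only on $l_1,\dots,l_{j-1}$. The sums for $T$ and $T^{(j)}$ agree unless a cycle of length at least $l_j$ is met. So $|R_n(T)-R_n(T^{(j)})|\le K_1n2^{-l_j}$ for $n>l_j$, with $K_1$ depending only on $s$.

Put $n_j:=\lfloor c_1l_j^2A_j^2/(4K_1)\rfloor$. Choose $l_j\ge4^j$ inductively, so large that $n_j$ exceeds both $l_j$ and the threshold. Then
$$n_j^{s/2}|R_{n_j}(T)-\Upsilon(\vartheta)|\ge\tfrac12c_1\vartheta_jn_j^{s/2}-1\ge c\,2^{-j}l_j^{p-1}-1\to\infty.$$
Hence no such expansion exists. □

## References

[1] Angst, J., Poly, G., 2017. A weak Cramér condition and application to Edgeworth expansions, Electron. J. Probab., 22.

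[2] Bentkus, V., Götze, F., 1997. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces, Probab. Theory Related Fields, 109, 367–416.

[3] Bentkus, V., Götze, F., 1999. Lattice point problems and distribution of values of quadratic forms, Ann. of Math., 150, 977–1027.

[4] Bentkus, V., Götze, F., Zitikis, R., 1993. Asymptotic expansions in the integral and local limit theorems in Banach spaces with applications to ω-statistics, J. Theoret. Probab., 6, 727–780.

[5] Buterus, P., Götze, F., Hille, T., Margulis, G., 2022. Distribution of values of quadratic forms at integral points, Invent. Math., 227, 857–961.

[6] Esseen, C.-G., 1945. Fourier analysis of distribution functions, Acta Math., 77, 1–125.

[7] Götze, F., 1979. Asymptotic expansions for bivariate von Mises functionals, Z. Wahrsch. Verw. Gebiete, 50, 333–355.

[8] Götze, F., Hipp, C., 1983. Asymptotic expansions for sums of weakly dependent random vectors, Z. Wahrsch. Verw. Gebiete, 64, 211–239.

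[9] Götze, F., Zaitsev, A.Yu., 2014. Explicit rates of approximation in the CLT for quadratic forms, Ann. Probab., 42, 354–397.

[10] Jirak, M., 2018. Rate of convergence for Hilbert space valued processes, Bernoulli, 24, 202–230.

[11] Merlevède, F., Peligrad, M., Utev, S., 1997. Sharp conditions for the CLT of linear processes in a Hilbert space, J. Theoret. Probab., 10, 681–693.

[12] Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains, Theory Probab. Appl., 2, 378–406.

[13] Peligrad, M., 2019. A new CLT for additive functionals of Markov chains, arXiv:1910.06712.

[14] Petrov, V.V., 1975. Sums of Independent Random Variables, Springer-Verlag.

[15] Stachurski, J., 2012. A Hilbert space central limit theorem for geometrically ergodic Markov chains, Research School of Economics, Australian National University.

[16] Tikhomirov, A.N., 1991. On the accuracy of the normal approximation of the probability of sums of weakly dependent Hilbert-space-valued random variables hitting a ball. I, Theory Probab. Appl., 36, 738–751.
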